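# Asymptotic optimality of the multiword bitsize limit for blocked row–column schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiword algorithm of Berthomieu, Graillat, Lesnoff, and Mary computes $AB \bmod p$ with $t$-bit floating-point matrix products. With $u$ words per coefficient of $A$ and $v$ words per coefficient of $B$, it requires $p^{1/u+1/v}\lesssim 2^t$. We prove that this condition is asymptotically necessary for a much larger class of algorithms. Each row of $A$ and each column of $B$ may be encoded by an arbitrary function, and each coefficient of the result may be recovered by an arbitrary function of the corresponding outputs. The products may be inexact and the algorithm may be randomized. We assume that each product stacks a bounded number of words, that the average block size tends to infinity, that exponents have $o(t)$ bits, and that the recovery tolerates errors of a quarter of the unit roundoff. In this class, the equivalent of $(2-o(1))\log_2(p)/t$ matrix products is necessary. We show that this cost is attained for large inner dimensions and primes whose bitsize is a fixed multiple $\theta\ge1/2$ of $t$.

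**Key words.** matrix multiplication, multiword decomposition, modular arithmetic, floating-point arithmetic, lower bounds, additive combinatorics

## 1. Introduction

We study how much floating-point arithmetic is needed to compute
$$C=AB \bmod p$$
when the bulk of the work is delegated to a numerical matrix multiplication library. Let $t$ be the number of bits of the significand. The $(u,v)$-product of Berthomieu, Graillat, Lesnoff, and Mary [3] cuts the coefficients of $A$ into $u$ digits and those of $B$ into $v$ digits, and multiplies the digit matrices pairwise. These $uv$ products are exact provided that, up to lower order terms,
$$\Big(\frac1u+\frac1v\Big)\log_2p\le t. \tag{1.1}$$

Condition (1.1) comes from one particular representation, and there are many others. One can use the Chinese remainder theorem (CRT) [8], replace digits by short lattice vectors [1], or encode several coefficients of a row together [9]. One can also allow rounding errors and remove them afterwards. It is therefore natural to ask whether a better representation could handle larger primes with the same number of words.

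We show that, asymptotically, it cannot. Our result covers algorithms that encode each row of $A$ and each column of $B$ separately and decode each coefficient of $C$ separately. The encoders and the decoder can be any functions. We require a bounded number of words stacked in each product, a growing average block size, an exponent field of $o(t)$ bits, and tolerance to errors of a quarter of the unit roundoff. The algorithms of [3] with growing block size belong to this class. Within it, as $t\to\infty$, we obtain the following.

- Condition (1.1) is necessary up to a factor $1+o(1)$, where $u$ and $v$ are the average numbers of words per coefficient. This holds for every modulus, even if a third of the inner products may be wrong.
- At its limiting bitsize, the $(1,v)$-product minimizes the flops among algorithms that use one word per coefficient of $A$.
- For primes of $\theta t$ bits, with $\theta\ge 1/2$ fixed and a large inner dimension, the least cost is that of $2\theta+o(1)$ matrix products. At the limit (1.1), the $(u,v)$-product exceeds this cost by the factor $(u+v)/2$.

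The main difficulty is that the encoders have no algebraic structure. Counting bits does not suffice: with block size one, (1.1) can be beaten by a factor two. We use Fourier analysis to extract from the decoder a real frequency for each residue modulo $p$. These frequencies cannot depend additively on the residue, because $\mathbb R$ has no torsion. Their failures of additivity, which we call carries, occupy a part of the significand, and an entropy argument measures that part.

Section 2 defines the class of algorithms. Section 3 proves the lower bound, and Section 4 shows that it is sharp and discusses costs. Section 5 relates the results to earlier work, and Section 6 concludes.

## 2. The multiword product and its generalizations

Logarithms are in base two. We write $\mathbb Z_p=\mathbb Z/p\mathbb Z$, $\epsilon=2^{-t}$, and $\mathrm e(z)=\exp(2\pi\mathrm iz)$. Absolute values, floors, and inequalities apply componentwise.

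A nonzero floating-point number is a power of two times a significand $f\in2^{-t}\mathbb Z$ with $1/2\le|f|<1$. Its exponent field takes at most $2^{t'}$ values, where $t'\ge1$. One value is reserved for zero, whose significand is $0$. The set of floating-point numbers is denoted by $\mathbb F$.

### 2.1. Row–column schemes

Let $k$ be the inner dimension of $AB$. Each coefficient of $C$ is the inner product $x\cdot y$ of a row $x\in\mathbb Z_p^k$ and a column $y\in\mathbb Z_p^k$.

**Definition 2.1.** A *scheme* consists of $r\ge1$ *calls* and a *decoder* $\mathcal D$. Call $i$ has a shape $(u_i,k_i,v_i)$ of positive integers and is given by two arbitrary maps
$$F_i:\mathbb Z_p^k\to\mathbb F^{u_i\times k_i},\qquad G_i:\mathbb Z_p^k\to\mathbb F^{k_i\times v_i}.$$
The scheme *succeeds* at $(x,y)$ if $\mathcal D(\widehat C_1,\dots,\widehat C_r)=x\cdot y$ for all real matrices $\widehat C_i$ such that
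$$|\widehat C_i-F_i(x)G_i(y)|\le\frac\epsilon4\,|F_i(x)|\,|G_i(y)|. \tag{2.1}$$

To multiply $A$ by $B$, one stacks the $F_i(x)$ over the rows of $A$, concatenates the $G_i(y)$ over the columns of $B$, and performs one matrix product per call. We set
$$K=\sum_ik_i,\qquad \bar u=\frac1k\sum_iu_ik_i,\qquad \bar v=\frac1k\sum_iv_ik_i,\qquad c=\frac1k\sum_iu_iv_ik_i.$$
Thus $K/r$ is the average block size, $\bar u$ and $\bar v$ are the numbers of words per coefficient, and $c$ is the number of flops in the calls relative to one classical product. Words are counted once per call, so products that share operands should be grouped in one call. Encoding and decoding are free.

The tolerance (2.1) covers two common kinds of algorithms.

- **Exact products.** If the operands are integers and $|F_i||G_i|\le2^t$, the decoder removes the error by rounding to the nearest integer. This covers CRT-based methods. It also covers the $(u,v)$-product with block size $\lambda$, whose calls have shape $(u,\lambda,v)$.
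- **Inexact products.** Suppose that $k_i\ge2$ and that an algorithm is correct for all floating-point outputs within the classical error bound $k_i\epsilon|F_i||G_i|$ of [13]. Barring underflow and overflow, rounding a matrix that satisfies (2.1) to $\mathbb F$ leaves an error of at most $2\epsilon|F_i||G_i|$. The algorithm therefore gives a scheme.

The definition excludes algorithms that mix different rows or columns, such as Strassen's. It also excludes those that decode the particular rounding errors of a known summation order.

### 2.2. Limitations of counting arguments

If a scheme succeeds everywhere, its encoders are injective, and so
$$\log p\le(t+t')\min(\bar u,\bar v).$$
For $\bar u=\bar v$ this misses (1.1) by a factor two. The gap cannot be closed without an assumption on the block size.

**Proposition 2.2.** *For odd $p\le2^{t-4}$, there is a scheme with $k+1$ calls of shape $(1,1,1)$ that succeeds everywhere.*

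*Proof.* For integers $0\le a,b<p$, multiply the rounded values of $\exp(a/p)$ and $\exp(b/p)$. The output $\widehat C$ satisfies $|p\ln\widehat C-(a+b)|\le3p\epsilon<1/2$, so it determines $a+b$. Apply this to each pair $(x_j,y_j)$ and to the pair of residues $(x\cdot x,\ y\cdot y)$. The decoder then uses
$$2\,x\cdot y=\sum_j(x_j+y_j)^2-(x\cdot x+y\cdot y).\qquad\square$$

## 3. New lower bound

**Theorem 3.1.** *For every integer $d\ge1$ and every $\delta>0$, there is a constant $\Lambda$ with the following property. Let $p\ge2$ and $k\ge1$ be integers. Consider a scheme that succeeds on at least two thirds of the pairs $(x,y)$ and satisfies*
$$u_i,v_i\le d,\qquad K\ge\Lambda r,\qquad t\ge\Lambda t'.$$
*Then*
$$k\log p\le(1+\delta)\,t\sum_{i=1}^rk_i\,\frac{u_iv_i}{u_i+v_i}. \tag{3.1}$$

The theorem also applies to a randomized scheme with fixed shapes that succeeds at each pair with probability at least $2/3$. Indeed, some value of its random bits succeeds on two thirds of the pairs.

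The proof occupies the rest of this section. It uses two standard results on finite sets in an abelian group [16, Chapters 2 and 6]. Here $NT$ is the set of sums of $N$ elements of $T$.

- **Balog–Szemerédi–Gowers.** There is an absolute constant $C$ such that the following holds for $Q\ge2$. If $s_1-s_2=s_3-s_4$ has at least $|S|^3/Q$ solutions in $S$, then some $T\subseteq S$ satisfies $|T|\ge Q^{-C}|S|$ and $|T-T|\le Q^C|T|$.
- **Plünnecke–Ruzsa.** If $|T-T|\le Q|T|$, then $|NT-N'T|\le Q^{N+N'}|T|$.

### 3.1. Preliminary reductions

Fix $d$ and $\delta$, and suppose that there is a counterexample for each $\Lambda=1,2,\dots$. Asymptotic notation refers to this sequence, and implied constants may depend on $d$ and $\delta$. Put
$$L=k\log p,\qquad L_0=t\sum_ik_i\frac{u_iv_i}{u_i+v_i}.$$
Then $L>(1+\delta)L_0$ and $L_0\ge Kt/2$.

Let $\lambda=\min(\lfloor K/r\rfloor,t)$, which tends to infinity. Cut call $i$ along its inner dimension into $\lceil k_i/\lambda\rceil$ calls of length at most $\lambda$, and let the decoder add their outputs. This preserves success, because the right-hand side of (2.1) is additive. It also preserves $K$ and $L_0$. There are now at most $2K/\lambda$ calls, so the number $R$ of scalar outputs is at most $2d^2K/\lambda$. Consequently
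$$Kt=O(L),\qquad \lambda R=O(K),\qquad Kt'+K\log t+Rt=o(L). \tag{3.2}$$

We call a subset of $\mathbb Z_p^k$ *dense* if it has $2^{L-o(L)}$ elements. By Markov's inequality, at least $1/9$ of the rows $x$ fail for at most $3/8$ of the columns $y$. Sort these rows by the exponent fields of all coefficients of the $F_i(x)$. There are at most $2^{dKt'}$ classes, so the largest class $X$ is dense.

Number the inner indices of all calls $j=1,\dots,K$, and call them *positions*. We write $u_j,v_j$ for the outer dimensions of the call containing position $j$. Let $f_j(x)\in[-1,1]^{u_j}$ and $g_j(y)\in[-1,1]^{v_j}$ be the significands in the corresponding column of $F_i(x)$ and row of $G_i(y)$. Finally, let
$$f(x)=(f_j(x))_j\in[-1,1]^U,\qquad U=\sum_ju_j\le dK.$$

### 3.2. Frequencies of the row encoder

Consider the finite group
$$\mathcal G=(2^{-3t}\mathbb Z/2^t\mathbb Z)^U\times\mathbb Z_p^k,$$
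which has $2^{O(L)}$ elements. For $\zeta=(\xi,s)\in\mathcal G$, set
$$\chi_\zeta(x)=\mathrm e\big(\xi\cdot f(x)-s\cdot x/p\big).$$
This is well defined because $2^tf(x)$ has integer coordinates. Moreover $\chi_{\zeta+\zeta'}=\chi_\zeta\chi_{\zeta'}$.

A *unit cube* is a translate of $[0,1]^U$, taken modulo $2^t$. The *thickness* of $S\subseteq\mathcal G$ is the largest number of distinct $s$ among pairs $(\xi,s)\in S$ whose $\xi$ lie in one unit cube. We say that $S$ is *thin* if its thickness is $2^{o(L)}$. In a thin set, the integer part of $\xi$ determines $s$ up to $o(L)$ bits.

For $\alpha>0$, let $S_\alpha=\{\zeta:|\mathbb E_{x\in X}\chi_\zeta(x)|\ge\alpha\}$.

**Lemma 3.2.** *If $\alpha=2^{-o(L)}$, then $S_\alpha$ is thin.*

*Proof.* Fix a cube $\xi_0+[0,1]^U$. For a multi-index $\nu\in\mathbb N^U$, put
$$b_\nu(s)=\mathbb E_{x\in X}\,f(x)^\nu\,\mathrm e\big(\xi_0\cdot f(x)-s\cdot x/p\big).$$
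Parseval's identity gives $\sum_s|b_\nu(s)|^2\le p^k/|X|$. For $\xi$ in the cube, the power series of $\mathrm e((\xi-\xi_0)\cdot f(x))$ gives
$$|\mathbb E_{x\in X}\chi_{(\xi,s)}(x)|\le\sum_\nu\frac{(2\pi)^{|\nu|}}{\nu!}|b_\nu(s)|.$$
The right-hand side does not depend on $\xi$. As a function of $s$, it has $\ell^2$ norm at most $\exp(2\pi U)(p^k/|X|)^{1/2}$. It therefore reaches $\alpha$ for at most $\alpha^{-2}\exp(4\pi U)p^k/|X|=2^{o(L)}$ values of $s$. $\square$

We will need to add frequencies while keeping this property. This becomes possible after reweighting $X$.

**Proposition 3.3.** *Let $\eta=2^{-o(L)}$ with $\eta\le1/2$. There is a probability measure $\mu$ on $X$ such that, for*
$$\Gamma=\{\zeta\in\mathcal G:|\mathbb E_{x\sim\mu}\chi_\zeta(x)|\ge\eta\},$$
*the set $N\Gamma$ is thin for every fixed $N$.*

*Proof.* Choose $J\to\infty$ so slowly that $4^J\log(1/\eta)=o(L)$. The sets $S_\alpha$ with $\alpha=\eta^{4^h}$, $0\le h\le J$, are nested and nonempty. Hence, for one of these values $\alpha$, the sets $S=S_\alpha$ and $S'=S_{\alpha^4}$ satisfy
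$$|S'|\le|\mathcal G|^{1/J}|S|=2^{o(L)}|S|.$$

For $\zeta\in S$, choose $c_\zeta$ of modulus one such that $c_\zeta\mathbb E_{x\in X}\chi_\zeta(x)\ge\alpha$. For nonempty $T\subseteq S$, define
$$\Phi_T(x)=\big|\mathbb E_{\zeta\in T}\,c_\zeta\chi_\zeta(x)\big|^2.$$
By Cauchy–Schwarz, $\mathbb E_{x\in X}\Phi_T(x)\ge\alpha^2$. Expanding the square gives, for every $\sigma\in\mathcal G$,
$$|\mathbb E_{x\in X}\Phi_T(x)\chi_\sigma(x)|\le\Pr_{\zeta,\zeta'\in T}[\sigma+\zeta-\zeta'\in S']+\alpha^4. \tag{3.3}$$

First take $T=S$ and $\sigma=0$. At least $\alpha^2|S|^2/2$ pairs in $S$ have their difference in $S'$. By Cauchy–Schwarz, the equation $\zeta_1-\zeta_2=\zeta_3-\zeta_4$ has at least $\alpha^4|S|^4/(4|S'|)=2^{-o(L)}|S|^3$ solutions in $S$. The Balog–Szemerédi–Gowers theorem provides $T\subseteq S$ with
$$|T|\ge2^{-o(L)}|S|,\qquad|T-T|\le2^{o(L)}|T|.$$
Let $\mu$ be proportional to $\Phi_T$ for this $T$.

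If $\sigma\in\Gamma$, the left-hand side of (3.3) is at least $\eta\alpha^2\ge\alpha^3$. Fixing the best $\zeta'$ shows that $\sigma+T-T$ contains at least $\alpha^3|T|/2$ points of $S'$. Take a maximal $\Sigma\subseteq\Gamma$ for which the sets $\sigma+T-T$, $\sigma\in\Sigma$, are disjoint. Then
$$|\Sigma|\le\frac{2|S'|}{\alpha^3|T|}=2^{o(L)},\qquad\Gamma\subseteq\Sigma+2T-2T.$$
By the Plünnecke–Ruzsa inequality,
$$|N\Gamma+T|\le|\Sigma|^N\,|(2N+1)T-2NT|\le2^{o(L)}|T|.$$

Now let $\sigma_1,\dots,\sigma_b\in N\Gamma$ have first components in one unit cube and distinct second components. For any $\zeta$, the points $\zeta-\sigma_1,\dots,\zeta-\sigma_b$ have the same two properties. By Lemma 3.2, at most $2^{o(L)}$ of them lie in $T$. Each $\zeta$ thus belongs to at most $2^{o(L)}$ of the translates $\sigma_h+T$. It follows that $b|T|\le2^{o(L)}|N\Gamma+T|$, and so $b\le2^{o(L)}$. $\square$

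From now on we take
$$W=t\,2^{t+7},\qquad\eta=\tfrac15(5W)^{-R},$$
which is allowed by (3.2), and we fix the corresponding $\mu$ and $\Gamma$. Note that $0\in\Gamma=-\Gamma$.

### 3.3. Frequencies of the decoder

For $x\sim\mu$ and uniform $y$, the scheme fails with probability at most $3/8$. Hence at least $1/16$ of the columns $y$ fail with $\mu$-probability at most $2/5$. Among these columns, choose a dense set $Y$ on which the exponent fields of all the $G_i(y)$ are constant.

On $X\times Y$, the exact value of output $o\in\{1,\dots,R\}$ is
$$\sum_j\omega_{oj}\,f_{oj}(x)\,g_{oj}(y).$$
Here $j$ runs over the positions of its call, and $f_{oj},g_{oj}$ are fixed coordinates of $f_j,g_j$. The constant $\omega_{oj}$ is a power of two, or is zero if one of the two factors is zero. The tolerance (2.1) for this output is at least $2^{-t-4}\sum_j\omega_{oj}$.

Rescale each output that has a nonzero weight so that $\sum_j\omega_{oj}=1/4$. Its tolerance is then at least $2^{-t-6}$. Next round the weights down to multiples of $2^{-2t}$, keeping the name $\omega_{oj}$. For large $t$, this changes the output by at most $\lambda2^{-2t}\le2^{-t-7}$. Let $z(x,y)\in[-1/4,1/4]^R$ be the resulting vector.

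Surround $z(x,y)$ by the cube of $\ell^\infty$ radius $2^{-t-7}$. If the cubes of two successful pairs meet, then the two pairs have the same inner product. Indeed, a common point can be chosen with coordinate zero at every output that had no nonzero weight. After undoing the scaling, it satisfies (2.1) for both pairs.

For $w\in\mathbb Z^R$, let $M_j(w)$ be the $u_j\times v_j$ matrix with coefficients $w_o\omega_{oj}$, where $o$ runs over the outputs of the call containing $j$. Put
$$\xi_w(y)=\big(M_j(w)g_j(y)\big)_j\in(2^{-3t}\mathbb Z)^U.$$
Both $M_j(w)$ and $\xi_w(y)$ are linear in $w$, and
$$w\cdot z(x,y)=\xi_w(y)\cdot f(x).$$
We regard $\xi_w(y)$ as a real vector, and reduce it modulo $2^t$ only when it appears in an element of $\mathcal G$. Finally, set $\Omega(w)=\prod_o\max(1,|w_o|/W)$, so that
$$\sum_{w\in\mathbb Z^R}\Omega(w)^{-2}\le(4W+1)^R\le(5W)^R. \tag{3.4}$$

**Proposition 3.4.** *For every $y\in Y$ and $a\in\mathbb Z_p$, there is a vector $w=w(y,a)\in\mathbb Z^R$ such that*
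$$(\xi_w(y),\,ay)\in\Gamma,\qquad\log\Omega(w)=O(R).$$
*These vectors take only $2^{o(L)}$ values.*

*Proof.* Define $\psi$ on $(\mathbb R/\mathbb Z)^R$ to be $\mathrm e(a\,x'\cdot y'/p)$ on the cube of each successful pair $(x',y')\in X\times Y$, and zero elsewhere. This is consistent by the observation above. Let $\Psi$ be obtained by convolving $\psi$ with the uniform distribution on $[-1/W,1/W]^R$, $t$ times.

Then $\Psi$ is continuous and $|\Psi|\le1$. Since $t/W=2^{-t-7}$, we have $\Psi(z(x,y))=\mathrm e(a\,x\cdot y/p)$ at every successful pair. Each convolution multiplies the Fourier coefficient at $w$ by a number of modulus at most $1/\Omega(w)$. Thus $|\widehat\Psi(w)|\le\Omega(w)^{-t}$, and the Fourier series converges absolutely to $\Psi$. By the choice of $Y$,
$$\frac35-\frac25\le\big|\mathbb E_{x\sim\mu}\Psi(z(x,y))\,\mathrm e(-a\,x\cdot y/p)\big|\le\sum_w\Omega(w)^{-t}\,\big|\mathbb E_{x\sim\mu}\chi_{(\xi_w(y),ay)}(x)\big|.$$
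By (3.4), some $w$ satisfies
$$\Omega(w)^{2-t}\,\big|\mathbb E_{x\sim\mu}\chi_{(\xi_w(y),ay)}(x)\big|\ge\eta.$$
Both factors are at most one, so both are at least $\eta$. This gives the membership in $\Gamma$, and also $\log\Omega(w)\le\log(1/\eta)/(t-2)=O(R)$. By (3.4) again, there are at most $2^{O(R)}(5W)^R=2^{o(L)}$ such vectors. $\square$

### 3.4. Carries

The *carries* of a map $\phi:\mathbb Z_p\to\mathbb R^D$ are the vectors
$$\partial\phi(a,a')=\phi(a)+\phi(a')-\phi(a+a').$$
For example, the lift of $\mathbb Z_p$ to $\{0,\dots,p-1\}$ has carries $0$ and $p$. The next lemma shows that a few random carries control a typical increment of any map.

**Lemma 3.5.** *Let $\phi:\mathbb Z_p\to\mathbb R^D$, and draw $a_0,a_1,a_1',\dots,a_q,a_q'$ independently and uniformly in $\mathbb Z_p$. With probability at least $1-6D/q$,*
$$\phi(a_0+1)-\phi(a_0)=\sum_{h=1}^q\kappa_h\,\partial\phi(a_h,a_h')\quad\text{for some }\kappa\in[-8,8]^q.$$

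*Proof.* Let $\mathcal K$ be the set of these linear combinations with $\kappa\in[-1,1]^q$. It is convex and symmetric. Let $\beta$ be the proportion of pairs $(a,a')$ with $\partial\phi(a,a')\notin\mathcal K$.

Among any $q+1$ vectors of $\mathbb R^D$, all but at most $D$ are combinations of the others with coefficients in $[-1,1]$. To see this, choose among them a basis of their span of maximal volume and apply Cramer's rule. By symmetry between $q+1$ independent carries, $\mathbb E\beta\le D/(q+1)$. It therefore suffices to show that, for fixed $a_h,a_h'$ with $h\ge1$, the conclusion fails with probability at most $6\beta$. We may assume $\beta<1/6$.

Put $\Delta_s(a)=\phi(a+s)-\phi(a)$. We have
$$\Delta_s(a)-\Delta_s(a')=\partial\phi(a+s,a')-\partial\phi(a'+s,a).$$
Fixing the best $a'$ gives, for every $s$, a vector $\bar\Delta_s$ such that $\Delta_s(a)\in\bar\Delta_s+2\mathcal K$ for a proportion at least $1-2\beta$ of the $a$. Since $\Delta_1(a+s)+\Delta_s(a)=\Delta_{s+1}(a)$ and $6\beta<1$, we deduce
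$$\bar\Delta_1+\bar\Delta_s-\bar\Delta_{s+1}\in6\mathcal K\qquad\text{for all }s\in\mathbb Z_p.$$
Averaging over $s$ gives $\bar\Delta_1\in6\mathcal K$. Hence $\Delta_1(a_0)\in8\mathcal K$ with probability at least $1-2\beta$. $\square$

The coefficients in Lemma 3.5 are real, whereas frequencies can only be combined with integer coefficients. The following lemma bridges the two.

**Lemma 3.6.** *For all $q$ and $D$ there is a constant $C$ with the following property. If $P$ is a real polynomial of total degree at most $D$ in $q$ variables and $\kappa$ is uniform in $\{1,\dots,q\}^q$, then $\max_{[-8,8]^q}|P|\le C|P(\kappa)|$ with probability at least $1-D/q$.*

*Proof.* By the Schwartz–Zippel lemma, no nonzero $P$ vanishes on a subset $E$ of the grid of density greater than $D/q$. For each of the finitely many such $E$, the quantity $\max_E|P|$ is thus a norm on a finite-dimensional space. So a single $C$ satisfies $\max_{[-8,8]^q}|P|\le C\max_E|P|$ for all $P$ and all such $E$. The set on which the conclusion fails cannot be one of these $E$. $\square$

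For a real matrix $Z$, define
$$\rho(Z)=\tfrac12\log\det(I+Z^TZ)\ge0,$$
with $\rho=0$ for an empty matrix. We also fix the constants
$$n=\lceil4/\delta\rceil,\qquad q=\lceil128d^3n^3/\delta\rceil,\qquad\gamma=8d^2n^2/q.$$
Given vectors $w_*$ and $w_{\ell m}$ in $\mathbb Z^R$, for $1\le\ell,m\le n$, form the block matrices
$$Z_j(\ell,m)=\big(M_j(w_{\ell'm'})\big)_{\ell'\le\ell,\ m'\le m}\in\mathbb R^{\ell u_j\times mv_j}.$$
Let $Z_j^*(\ell,m)$ be the same matrix with its bottom right block replaced by $M_j(w_*)$.

**Proposition 3.7.** *There are a dense set $Y'\subseteq Y$ and vectors $w_*,w_{\ell m}$ with the following properties.*

1. *For all $y\in Y'$, we have $(\xi_{w_*}(y),y)\in2\Gamma$ and $(\xi_{w_{\ell m}}(y),0)\in3q^2\Gamma$.*
2. *All positions $j$, apart from at most $2\gamma K$ bad ones, satisfy $\rho(Z_j^*(\ell,m))\le\rho(Z_j(\ell,m))+O(1)$ for all $\ell,m$.*
3. *The coefficients of $Z_j(\ell,m)$ and $Z_j^*(\ell,m)$ are $O(2^{t_j})$, where $t_j\ge t$ and $\sum_j(t_j-t)=o(L)$.*

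*Proof.* Draw residues as in Lemma 3.5, and independent uniform vectors $\kappa_{\ell m}\in\{1,\dots,q\}^q$. For each $y\in Y$, define
$$w_*=w(y,a_0+1)-w(y,a_0),$$
$$w_h=w(y,a_h)+w(y,a_h')-w(y,a_h+a_h'),\qquad w_{\ell m}=\sum_{h=1}^q\kappa_{\ell m,h}\,w_h.$$
Proposition 3.4 gives property 1 for this $y$.

Fix $y$ and $j$, and apply Lemma 3.5 to $\phi(a)=M_j(w(y,a))$. Except with probability $6d^2/q$, the matrix $M_j(w_*)$ is a combination of the $M_j(w_h)$ with coefficients in $[-8,8]$.

Next fix $(\ell,m)$ and condition on everything except $\kappa_{\ell m}$. By the Cauchy–Binet formula, $\det(I+Z^TZ)$ is the sum of the squares of all minors of $Z$, including the empty one. At most $d$ rows of $Z_j(\ell,m)$ depend on $\kappa_{\ell m}$, and they do so affinely. The determinant for $Z=Z_j(\ell,m)$ is thus a polynomial of degree at most $2d$ in $\kappa_{\ell m}$. When the preceding event holds, the determinant for $Z_j^*(\ell,m)$ is a value of this polynomial on $[-8,8]^q$. By Lemma 3.6 and a union bound, position $j$ is bad with probability at most $6d^2/q+2dn^2/q\le\gamma$.

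By Markov's inequality and averaging, we can fix the random choices so that at least half of the $y\in Y$ have at most $2\gamma K$ bad positions. The construction uses $3q+2$ vectors $w(y,\cdot)$, each of which takes $2^{o(L)}$ values. They are therefore constant on a dense subset $Y'$ of this half. This proves properties 1 and 2.

For property 3, set
$$t_j=\log W+\sum_w\sum_o\log\max(1,|w_o|/W),$$
where $w$ runs over these $3q+2$ vectors and $o$ over the outputs of the call containing $j$. The bound on the coefficients follows from $0\le\omega_{oj}\le1$. Each call has at most $\lambda$ positions, so
$$\sum_j(t_j-t)\le K\log(2^7t)+O(\lambda R)=o(L).\qquad\square$$

### 3.5. Counting the bits

The quantity $\rho(Z)$ measures the number of bits in the integer part of $Zg$ for bounded $g$. We need this fact in a conditional form.

**Lemma 3.8.** *Let $Z'$ be obtained by appending a block of rows $Z_0$ to $Z$. As $g$ ranges over the vectors with $\|g\|_\infty\le1$ and a prescribed value of $\lfloor Zg\rfloor$, the vector $\lfloor Z_0g\rfloor$ takes $O(2^{\rho(Z')-\rho(Z)})$ values. The constant depends only on the dimensions.*

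*Proof.* Put $P=I+Z^TZ$. The difference $g$ of two such vectors satisfies $g^TPg=O(1)$. Their images under $Z_0$ therefore lie in an ellipsoid with semiaxes $O(\sigma_h)$, where the $\sigma_h$ are the singular values of $Z_0P^{-1/2}$. This ellipsoid meets $O(\prod_h(1+\sigma_h^2)^{1/2})$ cells of the integer grid. Finally,
$$\prod_h(1+\sigma_h^2)=\frac{\det(P+Z_0^TZ_0)}{\det P}.\qquad\square$$

*Proof of Theorem 3.1.* Let $y_1,\dots,y_n$ be independent and uniform in $Y'$. With $\mathrm H$ denoting Shannon entropy, define
$$V_\ell^m=\sum_{m'=1}^m\xi_{w_{\ell m'}}(y_{m'})\in\mathbb R^U,\qquad\mathcal E(\ell,m)=\mathrm H\big(\lfloor V_1^m\rfloor,\dots,\lfloor V_\ell^m\rfloor\big).$$
In particular $\mathcal E(0,m)=\mathcal E(\ell,0)=0$.

Fix $1\le\ell,m\le n$, and put
$$V^*=V_\ell^{m-1}+\xi_{w_*}(y_m),\qquad\mathbf V=\big(\lfloor V_1^m\rfloor,\dots,\lfloor V_{\ell-1}^m\rfloor,\lfloor V^*\rfloor\big).$$
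We bound $\mathrm H(\mathbf V)$ from both sides.

By property 1, $(V^*,y_m)$ lies in $(3q^2n+2)\Gamma$, which is thin. Hence $\mathrm H(y_m\mid\mathbf V)=o(L)$. Given $\mathbf V$ and $y_m$, subtracting the terms that involve $y_m$ leaves at most two choices for each coordinate of $\lfloor V_1^{m-1}\rfloor,\dots,\lfloor V_\ell^{m-1}\rfloor$. This ambiguity is at most $nU=o(L)$ bits. These vectors are independent of $y_m$, and $\mathrm H(y_m)=L-o(L)$. Therefore
$$\mathrm H(\mathbf V)\ge L+\mathcal E(\ell,m-1)-o(L).$$

At position $j$, the coordinates of $(V_1^m,\dots,V_{\ell-1}^m,V^*)$ are obtained by applying $Z_j^*(\ell,m)$ to $(g_j(y_1),\dots,g_j(y_m))$. This matrix is $Z_j(\ell-1,m)$ with one block row appended. The chain rule and Lemma 3.8, applied at each position, give
$$\mathrm H(\mathbf V)\le\mathcal E(\ell-1,m)+\sum_j\big[\rho(Z_j^*(\ell,m))-\rho(Z_j(\ell-1,m))\big]+O(K).$$
Combining the two bounds yields
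$$L+\mathcal E(\ell,m-1)-\mathcal E(\ell-1,m)\le\sum_j\big[\rho(Z_j^*(\ell,m))-\rho(Z_j(\ell-1,m))\big]+o(L). \tag{3.5}$$

We sum (3.5) over the $n(n+1)/2$ pairs $\ell,m\ge1$ with $\ell+m\le n+1$. On each antidiagonal $\ell+m=s$, the entropies telescope to $\mathcal E(s-1,0)-\mathcal E(0,s-1)=0$. The left-hand sides thus add up to $n(n+1)L/2$.

For the right-hand sides, property 3 shows that $\rho$ of any of the matrices at position $j$ is at most $t_j$ times its smaller dimension, plus $O(1)$. If $j$ is not bad, property 2 lets us replace $Z_j^*$ by $Z_j$. The sum then telescopes in $\ell$ for each fixed $m$. Up to $O(1)$, the contribution of $j$ is at most
$$\begin{aligned}\sum_{m=1}^n\rho(Z_j(n+1-m,m))&\le t_j\sum_{m=1}^n\min\big((n+1-m)u_j,\ mv_j\big)+O(1)\\&\le t_j\,\frac{(n+1)^2}2\,\frac{u_jv_j}{u_j+v_j}+O(1).\end{aligned}$$
In the last step, the summand is a concave function of $m$ that vanishes at $0$ and $n+1$. Its sum is at most its integral, which is the area of a triangle of base $n+1$ and height $(n+1)u_jv_j/(u_j+v_j)$.

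A bad position contributes at most $ndt_j+O(1)$ for each pair $(\ell,m)$. Dividing by $n(n+1)/2$, and using $\sum_j(t_j-t)=o(L)$ and $Kt\le2L_0$, we obtain
$$L\le\Big(1+\frac1n\Big)L_0+2\gamma ndKt+o(L)\le\Big(1+\frac1n+\frac{32d^3n^3}q\Big)L_0+o(L).$$
By the choice of $n$ and $q$, the last factor is at most $1+\delta/2$. This contradicts $L>(1+\delta)L_0$. $\square$

**Corollary 3.9.** *Under the assumptions of Theorem 3.1,*
$$\Big(\frac1{\bar u}+\frac1{\bar v}\Big)\log p\le(1+\delta)t,\qquad c\ge\frac{2\log p}{(1+\delta)t}.$$

*Proof.* The function $(u,v)\mapsto uv/(u+v)$ is concave and homogeneous of degree one, hence superadditive. The sum in (3.1) is therefore at most $k\bar u\bar v/(\bar u+\bar v)$. The second bound follows from $c\ge\max(\bar u,\bar v)$. $\square$

## 4. Sharpness of the bound

### 4.1. Matching schemes

The $(u,v)$-product is correct when $p\le2^{t-2}$ and $\lambda\lceil p^{1/u}\rceil\lceil p^{1/v}\rceil+p-1\le2^t$ [3, Proposition 3.3]. Take $\lambda=t$. If $1/u+1/v\ge1$, it reaches
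$$\log p=\frac{uv}{u+v}\,t-O(\log t),$$
which matches Theorem 3.1. For other pairs $(u,v)$, the same matrix products reach this bitsize if the decomposition and recombination are done in multiprecision arithmetic.

These schemes have $K=k$. We now show that the constant in (3.1) is also sharp for every real ratio $K/k\ge1$.

**Proposition 4.1.** *Fix integers $u,v\ge1$ and reals $\kappa\ge1$, $\delta>0$. There are integers $N,s$ with $\kappa\le N/s\le(1+\delta)\kappa$ and a constant $C$ with the following property. If $p>C$ is prime and $\lambda\ge1$ is an integer with*
$$C\lambda^2p^{(1/u+1/v)/\kappa}\le2^t,$$
*then there is a scheme for $k=s\lambda$, with $N$ calls of shape $(u,\lambda,v)$, that succeeds everywhere. It uses exponents of size $O(t)$, and it remains correct if $\epsilon/4$ is replaced by $\lambda\epsilon$ in (2.1).*

*Proof.* Take $N=2^b$ large enough and $s=\lfloor N/\kappa\rfloor$. Group the first $2b$ primes in pairs, and assume that $p$ exceeds them all. In each pair, one of the two primes or their product is a square modulo $p$. This gives pairwise coprime squarefree integers $d_1,\dots,d_b>1$ that are nonzero squares modulo $p$.

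The ring $\mathcal O=\mathbb Z[\sqrt{d_1},\dots,\sqrt{d_b}]$ has a $\mathbb Z$-basis formed by the $N$ products of distinct square roots. It has $N$ real embeddings, and the matrix that maps coordinates to embeddings is invertible. Only finitely many such rings occur, so the constants below are independent of $p$. Since each polynomial $z^2-d_h$ has two distinct roots modulo $p$, we have $\mathcal O/p\mathcal O\cong\mathbb Z_p^N$. Keeping $s$ factors gives a surjective ring homomorphism $\varphi:\mathcal O\to\mathbb Z_p^s$.

Let $P=p^{s/N}\le p^{1/\kappa}$. Since $(\lfloor P\rfloor+1)^N>p^s$, the kernel of $\varphi$ contains a nonzero $\omega$ with coordinates at most $P$ in absolute value. It then contains the full-rank lattice $\omega\mathcal O$, which has a basis of vectors of size $O(P)$. Every element of $\mathbb Z_p^s$ thus has a preimage with coordinates $O(P)$.

Cut $x$ and $y$ into $\lambda$ groups of $s$ residues, and lift the groups in this way to $\hat x_j,\hat y_j\in\mathcal O$. Expand their coordinates in the radices $\alpha=\lceil P^{1/u}\rceil$ and $\beta=\lceil P^{1/v}\rceil$, letting the top digit absorb the sign and the excess:
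$$\hat x_j=\sum_{\ell<u}\alpha^\ell\hat x_{j\ell},\qquad\hat y_j=\sum_{m<v}\beta^m\hat y_{jm}.$$
The digits have coordinates $O(P^{1/u})$ and $O(P^{1/v})$, respectively. Make one call per embedding, whose operands are the rounded embeddings of the digits. The outputs approximate all embeddings of the elements
$$z_{\ell m}=\sum_j\hat x_{j\ell}\hat y_{jm}\in\mathcal O$$
with error $O(\lambda^2\epsilon P^{1/u+1/v})$. For $C$ large enough, inverting the embedding matrix and rounding recovers their integer coordinates. The sum of the $s$ components of $\varphi(\sum_{\ell,m}\alpha^\ell\beta^mz_{\ell m})$ is $x\cdot y$.

Finally, the embeddings of a nonzero digit are $O(2^t)$, and their product is a nonzero integer. Each of them therefore has an exponent of size $O(t)$. $\square$

Longer vectors are handled block by block, padding the last block with zeros. The encoders use $O(1)$ operations on $O(t)$-bit numbers per coefficient, and the decoder uses $O(1)$ such operations per block.

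### 4.2. Consequences for words and flops

Let $p$ be prime with $\log p=(\theta+o(1))t$, where $\theta\ge1/2$ is fixed. Apply Proposition 4.1 with $u=v=1$, $\lambda=t$, and $\kappa=2\theta(1+\delta)$. For $t\to\infty$ and $k/t\to\infty$, it gives $c\le2\theta(1+\delta)^2+o(1)$ with $t'=O(\log t)$. Together with Corollary 3.9, this shows that the least normalized flops in the class of Theorem 3.1 is
$$c=2\theta+o(1).$$

**Table 4.1.** Asymptotic limits for the variants of [3], within the class of Theorem 3.1.

| $(u,v)$ | $(1,1)$ | $(1,2)$ | $(1,3)$ | $(1,4)$ | $(2,2)$ | $(2,3)$ |
|---|---|---|---|---|---|---|
| Limit on $\theta$ in [3] | $1/2$ | $2/3$ | $3/4$ | $4/5$ | $1$ | $1$ |
| Largest $\theta$ with $\bar u\le u$, $\bar v\le v$ | $1/2$ | $2/3$ | $3/4$ | $4/5$ | $1$ | $6/5$ |
| Normalized flops in [3] | $1$ | $2$ | $3$ | $4$ | $4$ | $6$ |
| Least flops at that largest $\theta$, with any words | $1$ | $4/3$ | $3/2$ | $8/5$ | $2$ | $12/5$ |

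We draw three conclusions within this class.

- **The bitsize limits cannot be raised.** The only gap in the table is for $(2,3)$, and it comes from storing each residue in a single floating-point number.
- **The $(1,v)$-products are optimal for their storage.** If $\bar u\le1$ and $\theta=v/(v+1)$, then Corollary 3.9 gives $c\ge\bar v\ge v-o(1)$. This case matters when $B$ is tall and skinny, since $A$ then dominates the memory.
- **Otherwise, the possible saving in flops is exactly $(u+v)/2$.** At $\theta=uv/(u+v)$, this is the ratio of $uv$ to $2\theta$. CRT-based methods use about $4\theta$ products [3], which is twice the minimum.

## 5. Comparison with earlier work

### 5.1. Lower bounds

In [3], condition (1.1) is proved to be sufficient for digit decompositions. The closest lower bounds we know are due to Mazumder, Calotoiu, and Hoefler [14]. They consider exact products of operands encoded one coefficient at a time over a fixed alphabet $S$. When the outputs are recombined linearly modulo a prime, their bound implies that at least $2\log p/\log|S|-1$ products are needed. They also give a counting bound for general decoders of the integer product, again with coefficientwise encodings.

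Their bounds are not asymptotic. On their narrower class, with $|S|\approx2^{t/2}$, the first one gives about $4\theta-1$ products, which exceeds $2\theta$ for $\theta>1/2$. Theorem 3.1 allows joint encodings, nonlinear decoders, inexact products, and random failures all at once, and it also bounds the numbers of words. We know of no earlier bound in this generality that goes beyond the count of Section 2.2.

### 5.2. Origin of the techniques

The case $\sigma=0$ of (3.3) is Bourgain's inequality for large Fourier coefficients [5]. Combining it with a sequence of thresholds and the Balog–Szemerédi–Gowers theorem is a known method, used for communication complexity in [2]. Hosseini and Lovett [12] bound the sumset of an entire spectrum after passing to a subset. Their loss is exponential in a power of $1/\eta$, which is too large here. Proposition 3.3 is a weighted variant that avoids this loss.

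The second half of Lemma 3.5 adapts the self-correction argument of linearity testing [4] and its approximate version [10]. The matrices $Z_j(\ell,m)$ are modeled on blow-ups of matrix spaces [7].

Proposition 2.2 rests on the classical reduction of products to squares. Proposition 4.1 combines the digits of [3] with three known ideas: short lattice representatives of residues [1, 11], evaluation with irrational weights followed by rounding [6], and packing several residues into one algebraic integer [15].

## 6. Conclusion

The condition $p^{1/u+1/v}\lesssim2^t$ is asymptotically necessary for row–column schemes with bounded stacking, growing blocks, short exponent fields, and the tolerance (2.1). In this class the multiword decomposition makes optimal use of its words. For primes of $\theta t$ bits with fixed $\theta\ge1/2$ and large inner dimensions, the least cost is that of $2\theta+o(1)$ products.

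Our proof gives no useful value of $\Lambda$, so it does not rule out numerical gains at $t=53$. We have also not measured the running time of the scheme of Proposition 4.1. Two questions remain open: how the limit depends on a fixed block size, between Proposition 2.2 and Theorem 3.1, and whether a decoder can gain from knowing the exact summation order of the library.
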